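# Imputing undetected observations without covariates: sharp rates for a Tobit model with unknown variances

Claude

*Autonomous unpublished manuscript*

Replacing responses below a detection limit by a fixed number biases regression. We ask whether some rule that ignores the covariates can be justified if it may also recode the detected values, and how accurate the best such rule is. Suppose that the latent responses are independent and normal, that their means lie in a known bounded interval, and that their standard deviations vary arbitrarily in a known nondegenerate interval $[\underline\sigma,\overline\sigma]\subset(0,\infty)$. We construct a recoding whose marginal regression coefficient on any bounded covariate has error $n^{-\theta/2+o(1)}$. Here $\theta\in(0,1)$ is an explicit ratio of elliptic integrals that depends only on $\overline\sigma/\underline\sigma$. No statistic computed from the responses and that covariate has a better worst-case rate. If the standard deviations are equal but unknown, the sharp rate is $n^{-1/2}3^{(1+o(1))\log n/\log\log n}$. Under partial orthogonality and signal-strength conditions, none of which involves the censoring pattern, the least squares adaptive LASSO applied to the recoded responses is sign consistent.

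**Keywords and phrases:** Adaptive LASSO, Analytic continuation, Detection limit, Heteroscedastic Tobit model, Marginal regression, Minimax rate.

## 1. INTRODUCTION

Laboratory assays often report only that a response lies below a detection limit. Chen et al. [1] met this problem in a study of HIV neutralizing activity with 42 patients and 59 covariates, where a third of the responses were undetected. They set aside deletion, dichotomization and substitution of the limit in favor of the Tobit likelihood [2] with an adaptive LASSO penalty [3]. Following Huang, Ma and Zhang [4], they took the penalty weights from marginal regressions. This relies on partial orthogonality, meaning that relevant and irrelevant covariates are nearly uncorrelated. They left other substitutes for later study, such as half the limit, the limit divided by $\sqrt2$ [5], or a random draw.

Substitution is attractive because it is done once, without a regression model, after which any linear-model procedure can be run. However, it destroys partial orthogonality. With the limit at zero, unit variance and substitute $s$, the mean of the completed response has second derivative $(1+s\mu)\phi(\mu)$ in the latent mean $\mu$. It is therefore not affine on any interval, and a covariate exactly orthogonal to the latent means can acquire a nonvanishing marginal coefficient. The marginal estimator of [1] has the same numerator as the choice $s=0$. For normal covariates that choice only rescales the slopes [6], but no such protection holds for a general design. This raises the question studied here. *Can the responses be recoded, without looking at the covariates, so that marginal regression is valid for every bounded design, and what is the smallest possible price?*

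Unbiased synthetic responses exist under random censoring [7, 8], but they require every part of the response range to be observable with positive probability. For a fixed limit, Jacobson and Zou [9] proved a strong oracle property for a folded concave penalized Tobit estimator. They assume a common variance, with sparsity and log dimension of order below $n^{1/3}$. The Tobit likelihood is in general inconsistent when the variances differ [10]. Powell's estimator [11] and its penalized version [12] need enough latent medians above the limit.

Closer to our question, Tai and Aragam [13] learn finite normal mixtures with a common variance from censored samples, and Daskalakis et al. [14] extrapolate smooth truncated densities. Neither gives a sharp rate for the latent mean. Donoho and Liu [15] and Polyanskiy and Wu [16] showed that the minimax risk of a linear functional is governed by a modulus of continuity. The latter also proved that averages of a transformed observation attain this risk up to constants, and evaluated several moduli by complex analysis. Our problem is an instance of their framework, and the work lies in evaluating the modulus. To our knowledge this has not been done for censored normal responses with unknown variances.

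We answer the question for normal errors, bounded covariates, and means and standard deviations in known bounded intervals. When the variances may differ between observations, the best possible error is $n^{-\theta/2+o(1)}$, with $\theta$ given by (3) below. When they are equal, it is $n^{-1/2}3^{(1+o(1))\log n/\log\log n}$, whether or not their value is known. Explicit recodings attain both rates. The lower bounds cover every statistic, randomized or not, computed from the responses and the covariate in question.

The construction treats the hidden part of the mean as the analytic continuation of an observable transform, and carries out the continuation by Carleman's classical device of a quenching function [17]. A common variance is estimated from Hermite moments, an idea taken from Lindsay [18] and Wu and Yang [19].

Section 2 describes the model and the recoding. Section 3 applies it to variable selection, Section 4 gives values of the exponent, and Section 5 discusses the scope of the results. The formal statements and proofs are in the Appendices.

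## 2. MODEL AND METHODS

With the detection limit at zero, we observe

$$Y_i=\max(Y_i^*,0),\qquad Y_i^*=\mu_i+\sigma_iZ_i,\qquad i=1,\dots,n, \tag{1}$$

where the $Z_i$ are independent $N(0,1)$, $\mu_i\in[a,b]$ and $\sigma_i\in[\underline\sigma,\overline\sigma]$. In **Model U** the $\sigma_i$ are otherwise unrestricted and $\underline\sigma<\overline\sigma$. In **Model E** they are equal, and $\underline\sigma=\overline\sigma$ is allowed. For a covariate $x$ with $\sum x_i^2=n$, the marginal coefficient of the latent response is

$$\eta(x)=n^{-1}\sum_{i=1}^n x_i\mu_i . \tag{2}$$

Leaving $\boldsymbol\mu$ unrestricted in $[a,b]^n$ does not take us outside linear regression. If $x$ is centered, then $\boldsymbol\mu=\bar\mu\mathbf 1+\eta(x)x+x'$ with $x'$ orthogonal to $\mathbf 1$ and $x$. Thus (1) is a Tobit model with two exactly orthogonal covariates, and $\eta(x)$ is the coefficient of the first. A marginal statistic is one that does not use the second.

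Define

$$\alpha=\frac13\arccos\frac{\underline\sigma^2}{2\overline\sigma^2-\underline\sigma^2},\qquad k=\frac{\cos(\pi/3+\alpha)}{\cos(\pi/3-\alpha)},$$

$$\theta=\int_{1/(1+k)}^1\frac{dv}{\sqrt{(1-v^2)(1-k^2v^2)}}\Bigg/\int_0^1\frac{dv}{\sqrt{(1-v^2)(1-k^2v^2)}}. \tag{3}$$

We work at confidence level $1-e^{-t}$ with $t\ge3$, and write $N=n/t$ and $\Lambda=\log N/\log\log N$. Put

$$\Delta_N(\epsilon)=\begin{cases}N^{-\theta/2+\epsilon}&\text{in Model U},\\ N^{-1/2}\,3^{(1+\epsilon)\Lambda}&\text{in Model E}.\end{cases} \tag{4}$$

Theorems A.1 and A.2 show that, for every $\epsilon>0$ and large $N$, accuracy $\Delta_N(\epsilon)$ is attainable for $\eta(x)$ and accuracy $\Delta_N(-\epsilon)$ is not.

### 2.1 The recoded response

Rescale so that $\underline\sigma=1$, and let

$$r=\overline\sigma^{-2},\qquad I=[-\sqrt{1-r},\sqrt{1-r}],\qquad c_0=1-r/2,\qquad B=\max(|a|,|b|,1).$$

For an integer $l\ge1$ consider the transform

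$$H_l(w)=E\big[Y^l\exp\{-(w^2-1)Y^2/2\}\big],\qquad \operatorname{Re}w>0,\quad \operatorname{Re}w^2>1-r. \tag{5}$$

The variable inside the expectation has finite variance when $\operatorname{Re}w^2>c_0$. Lemma A.2 shows that $H_l$ continues analytically to $\mathbb C\setminus I$ and that $EY^{*l}=H_l(1)-H_l(-1)$. We therefore need to carry information from the region $\operatorname{Re}w^2>c_0$ in the right half-plane, around $I$, to the point $-1$.

Let $\Gamma_c$ be the hyperbola branch $\{\operatorname{Re}w>0,\ \operatorname{Re}w^2=c\}$, oriented upward, and let $\Omega_c$ be the open region on its left. Lemma A.1 provides two conformal maps, both denoted by $\chi_c$. The *slit map* sends $\Omega_c\setminus I$ onto an annulus $\{1/R_c<|\cdot|<1\}$. The *disc map* sends $\Omega_c$ onto the unit disc and fixes $0$. For either map define

$$g_{l,m}(y)=y^l\left[1-\frac1{2\pi i}\int_{\Gamma_c}\Big\{\frac{\chi_c(w)}{\chi_c(-1)}\Big\}^m\frac{4e^{-(w^2-1)y^2/2}}{(w+1)(w-1)^2}\,dw\right]. \tag{6}$$

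This function is real and vanishes at zero. Undetected observations are thus replaced by the limit, and the whole correction is carried by the detected values.

### 2.2 Choice of the degree

Increasing $m$ lowers the bias and raises the variance. Write $\bar g_{l,m}$ for $g_{l,m}$ clipped to $[-V\sqrt N,V\sqrt N]$, where $V$ is the bound on its root mean square in Lemma A.3. In Model U we use the slit map with $c$ slightly above $c_0$, and set

$$\widetilde Y_i=\bar g_{1,m_1}(Y_i),\qquad m_1=\lceil\log N/(2\log R_c)\rceil. \tag{7}$$

### 2.3 Implementation with a common variance

In Model E the variance is first located from the responses alone. If $\underline\sigma=\overline\sigma$, put $\widehat v=1$ and go to Step 3.

1. Let $L$ be the largest even integer not exceeding $\theta\Lambda/8$. Put $\widehat W_0=1$ and $\widehat W_l=n^{-1}\sum_i\bar g_{l,m_1}(Y_i)$ for $1\le l\le L$. Here the slit map is that of Lemma A.3(a) with $\delta=\theta/2$.

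2. Let $\widehat v$ be the smallest point of the grid $\{1+j/L: j\ge0\}\cap[1,1/r]$ at which
$$\widehat D(v)=\sum_{j=0}^{L/2}(-v)^j(2j-1)!!\binom L{2j}\widehat W_{L-2j}\le(B+1)^L+1 .$$
If there is none, put $\widehat v=1$.

3. Use the disc map with $c$ slightly above $1/2$, and set
$$\widetilde Y_i=\widehat v^{1/2}\,\bar g_{1,m_2}(Y_i/\widehat v^{1/2}),\qquad m_2=\lceil(1+\epsilon/4)\Lambda\rceil. \tag{8}$$

## 3. APPLICATION TO VARIABLE SELECTION

Suppose that $\boldsymbol\mu=\mathbb X\boldsymbol\beta_0$, where $\mathbb X$ has $p_n$ columns $\mathbf X_{\cdot j}$. The first column is $\mathbf 1$, and the others are centered, standardized and bounded. Recode the responses with $t=2\log p_n$, and compute

$$\widetilde\beta_j=n^{-1}\mathbf X_{\cdot j}^{\mathrm T}\widetilde{\mathbf Y},\qquad \widehat{\boldsymbol\beta}=\arg\min_{\boldsymbol\beta}\Big\{\frac1{2n}\|\widetilde{\mathbf Y}-\mathbb X\boldsymbol\beta\|^2+\lambda_n\sum_{j\ge2}\frac{|\beta_j|}{|\widetilde\beta_j|}\Big\}. \tag{9}$$

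This is the uncensored procedure of [4] with $\widetilde{\mathbf Y}$ as the response. Theorem A.3(a) shows that it is sign consistent under partial orthogonality and bounds on the full Gram matrix. The nonzero coefficients and their marginal counterparts must exceed a constant multiple of $\Delta_N(\epsilon)$. There is no condition on the design of the detected observations and no separate restriction on sparsity. The variances may differ, and all latent means may lie below the limit.

Theorem A.3(b) is a converse for marginal screening. Any marginal test with false positive rate at most $1/p_n$ has vanishing worst-case power against coefficients of size $\Delta_N(-\epsilon)$.

## 4. NUMERICAL VALUES OF THE EXPONENT

Table 1 evaluates (3). Without censoring the error would be of order $n^{-1/2}$ in every column.

*Table 1. The exponent in the optimal error $n^{-\theta/2+o(1)}$ for Model U*

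| $\overline\sigma/\underline\sigma$ | 1.01 | 1.1 | 1.25 | 1.5 | 2 |
|---|---|---|---|---|---|
| $\theta$ | 0.66 | 0.49 | 0.38 | 0.30 | 0.21 |

Slight heterogeneity is expensive: a ten percent spread in the standard deviations already halves the exponent. As $\overline\sigma/\underline\sigma\to1$ we have $\theta\to1$, but only logarithmically fast. As $\overline\sigma/\underline\sigma\to\infty$ we have $k\sim3^{-3/2}(\underline\sigma/\overline\sigma)^2$, and hence $\theta\sim2^{3/2}3^{-3/4}\pi^{-1}\underline\sigma/\overline\sigma$.

## 5. DISCUSSION

For normal errors with bounded means and variances, imputation without covariates can be justified if the detected values are recoded as well. It never attains the root-$n$ rate. The loss is smaller than any power of $n$ when the variance is merely unknown, and it is a power of $n$ when the variance changes between observations. Neither rate depends on the position or length of $[a,b]$. The loss therefore persists even when every censoring probability is below an arbitrarily small fixed number.

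The lower bounds concern marginal statistics. They also apply to all estimators when $x$ is a column of a known $n\times n$ orthogonal design, because $\boldsymbol\mu$ is then unrestricted. They do not apply to a likelihood fit with a known low-dimensional design and a common variance, which can be root-$n$ consistent. For the same reason, Theorem A.3 and the results of [9] do not contain each other.

The results are asymptotic, and the constants have not been optimized. We do not propose (6) for samples as small as that in [1]. The proofs use normality and the known bounds in an essential way.

## APPENDICES

### A.1 Initial statements

We keep the scaling $\underline\sigma=1$. The letter $C$ denotes positive constants that depend only on the bounds in (A1)–(A2) and on auxiliary parameters that are held fixed. They never depend on $n,t,l$ or $m$. We write $\phi_\sigma$ for the $N(0,\sigma^2)$ density, $\|\nu\|$ for the total variation of a signed measure, and $\gamma=\sigma^{-2}$. For $l\ge0$ define the entire function

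$$\Psi_l(z)=\int_0^\infty s^le^{-s^2/2+zs}\,ds .$$

### A.2 Assumptions

**(A1)** Model (1) holds with known constants $a<b$ and $0<\underline\sigma\le\overline\sigma<\infty$.

**(A2)** The covariate satisfies $\sum x_i^2=n$ and $\max|x_i|\le M$.

**(A3)** $t\ge3$, and $N=n/t$ is at least a constant depending only on $a,b,\underline\sigma,\overline\sigma,M$ and $\epsilon$.

**Remark.** Condition (A2) allows $x=\mathbf 1$, so the results include estimation of the average latent mean. Condition (A3) covers both a fixed confidence level and the level needed to treat $p_n$ covariates at once when $\log p_n=o(n)$.

### A.3 Preliminary lemmas

**Lemma A.1.** *(a) For $0<c<1$ there is a conformal map $\chi_c$ of $\Omega_c$ onto the unit disc with $\chi_c(0)=0$. The number $|\chi_c(-1)|$ is continuous in $c$ and equals $1/3$ at $c=1/2$.*

*(b) For $r<1$ and $1-r<c<1$ there is a conformal map $\chi_c$ of $\Omega_c\setminus I$ onto an annulus $\{1/R_c<|\cdot|<1\}$, with $I$ corresponding to the inner circle. Define $\theta_c$ by $|\chi_c(-1)|=R_c^{-(1-\theta_c)}$. Then $\theta_c$ is continuous in $c$ and $\theta_{c_0}=\theta$.*

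*Both maps commute with complex conjugation. They have continuous boundary values on $\Gamma_c$ and on each side of $I$.*

*Proof.* Let $w(z)=\sqrt c\,(1-2z)\sqrt{1+z}$ for $\operatorname{Re}z>0$. If $z=\cos(2\omega/3)$ with $|\operatorname{Re}\omega|<3\pi/4$, then $w(z)=-\sqrt{2c}\cos\omega$. On this strip each of the two functions of $\omega$ identifies only $\omega$ and $-\omega$. Their images are the right half-plane and $\Omega_c$, respectively. Hence $w(z)$ maps the right half-plane conformally onto $\Omega_c$. It is real and decreasing on $(0,\infty)$, and

$$w(z)^2/c=4z^3-3z+1. \tag{A.1}$$

For (a), take $\chi_c=(z-\frac12)/(z+\frac12)$. When $c=1/2$ we have $w(1)=-1$, which gives $\chi_c(-1)=1/3$.

For (b), let $z_1<z_2<z_3$ be the preimages of $\sqrt{1-r}$, $-\sqrt{1-r}$ and $-1$, and put $k=z_1/z_2$. Let $K$ and $K'$ be the complete elliptic integrals of the first kind with moduli $k$ and $\sqrt{1-k^2}$. The Schwarz–Christoffel integral

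$$J(z)=\int_0^{z/z_2}\{(k^2-\xi^2)(1-\xi^2)\}^{-1/2}d\xi$$

maps the first quadrant onto the rectangle $(0,K)\times(0,K')$. The imaginary axis goes to the left side, $[z_1,z_2]$ to the right side, and the rest of the positive axis to the horizontal sides. Thus $\chi_c=\exp(-\pi J/K')$, extended by reflection, is the required map, with $R_c=e^{\pi K/K'}$. Moreover,

$$1-\theta_c=\frac{\operatorname{Re}J(z_3)}K=\frac1K\int_0^{z_2/z_3}\frac{dv}{\sqrt{(1-v^2)(1-k^2v^2)}},$$

which is continuous in $c$.

At $c=c_0$, (A.1) shows that $z_1,z_2,-z_3$ are the roots of $4z^3-3z+r/(2-r)$. Hence $z_3=z_1+z_2$, so that $z_2/z_3=1/(1+k)$. The triple-angle formula gives $z_1=\cos(\pi/3+\alpha)$ and $z_2=\cos(\pi/3-\alpha)$. This yields (3). □

**Lemma A.2.** *Let $Y=\max(Y^*,0)$ with $Y^*\sim N(\mu,1/\gamma)$, $|\mu|\le B$ and $0<\gamma\le1$. For $l\ge1$, $H_l$ continues analytically to the complement of $I_\gamma=[-\sqrt{1-\gamma},\sqrt{1-\gamma}]$. It satisfies $H_l(1)-H_l(-1)=EY^{*l}$ and*

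$$|H_l(w)|\le(4l)^{l/2}d^{-l-1}e^{B^2/d^2},\qquad d=\operatorname{dist}(w,I_\gamma). \tag{A.2}$$

*Proof.* The function $u(w)=w\{1-(1-\gamma)/w^2\}^{1/2}$ is analytic and odd off $I_\gamma$. It satisfies $u^2=w^2-1+\gamma$ and $|u|\ge d$. For real $w>\sqrt{1-\gamma}$, a change of variable in (5) gives

$$H_l(w)=(\gamma/2\pi)^{1/2}e^{-\gamma\mu^2/2}\,u^{-l-1}\Psi_l(\gamma\mu/u).$$

The right side is the continuation. Since $u(\pm1)=\pm\sqrt\gamma$, we get $H_l(1)=E\max(Y^*,0)^l$ and $H_l(-1)=(-1)^{l+1}E\max(-Y^*,0)^l$. Their difference is $EY^{*l}$. Finally, $|z|s\le|z|^2+s^2/4$ gives $|\Psi_l(z)|\le e^{|z|^2}2^l\Gamma\{(l+1)/2\}\le(4l)^{l/2}e^{|z|^2}$. □

**Lemma A.3.** *Let $Y$ be as in Lemma A.2.*

*(a) Let $r<1$ and $0<\delta<\theta$. Use the slit map with $c>c_0$ close enough to $c_0$, and write $R=R_c$. For all $l,m\ge1$ and $\gamma\in[r,1]$,*

$$|Eg_{l,m}(Y)-EY^{*l}|\le(Cl)^{l/2}R^{-(\theta-\delta)m},\qquad \{Eg_{l,m}(Y)^2\}^{1/2}\le(Cl)^{l/2}R^{(1-\theta+\delta)m}.$$

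*(b) Fix $A\ge1$ and $\delta>0$. Use the disc map with $c>1/2$ close enough to $1/2$. For all large $m$ and $\gamma\in[1-A/m,1]$,*

$$|Eg_{1,m}(Y)-\mu|\le(C/m)^{m/2},\qquad \{Eg_{1,m}(Y)^2\}^{1/2}\le C(3+\delta)^m.$$

*Proof.* On $\Gamma_c$ we have $|\chi_c|=1$ and $|e^{-(w^2-1)y^2/2}|=e^{(1-c)y^2/2}$. Hence

$$|g_{l,m}(y)|\le C|\chi_c(-1)|^{-m}y^le^{(1-c)y^2/2}.$$

In both cases $\gamma/2-(1-c)$ is bounded below by a positive constant. Integration against the normal density gives $Eg_{l,m}(Y)^2\le(Cl)^l|\chi_c(-1)|^{-2m}$. Both second-moment bounds now follow from Lemma A.1, where in (a) we take $|\theta_c-\theta|<\delta/2$.

Let $\mathcal C\subset\Omega_c$ be a counterclockwise curve that encloses $I_\gamma$, and all of $I$ in case (a), but not $-1$. By Fubini's theorem, the expectation of (6) is $H_l(1)$ minus an integral of $H_l$ over $\Gamma_c$. Apply the residue theorem between $\Gamma_c$ and $\mathcal C$. The integrand is $O(|w|^{-3})$ at infinity. Its only pole in this region is $-1$, with residue $H_l(-1)$. Thus

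$$Eg_{l,m}(Y)-EY^{*l}=-\frac1{2\pi i}\oint_{\mathcal C}\Big\{\frac{\chi_c(w)}{\chi_c(-1)}\Big\}^m\frac{4H_l(w)}{(w+1)(w-1)^2}\,dw .$$

In (a), take $\mathcal C=\{|\chi_c|=R^{-1+\delta/2}\}$. On this curve the ratio in braces has modulus at most $R^{-(\theta-\delta)}$, and (A.2) gives $|H_l|\le(Cl)^{l/2}$.

In (b), take the circle $|w|=2\sqrt{A/m}$. On it the ratio has modulus at most $Cm^{-1/2}$. Also $d\ge m^{-1/2}$, so $|H_1|\le2me^{B^2m}$. The bias bounds follow. □

**Lemma A.4.** *Let $U_1,\dots,U_n$ be independent with $|EU_i-\xi_i|\le b_0$ and $EU_i^2\le V^2$. Let $\bar U_i$ be $U_i$ clipped to $[-V\sqrt N,V\sqrt N]$. Under (A2)–(A3), with probability at least $1-2N^{-t}$,*

$$\Big|n^{-1}\sum x_i(\bar U_i-\xi_i)\Big|\le b_0+CVN^{-1/2}\log N .$$

*Proof.* Clipping changes each mean by at most $V/\sqrt N$, and $n^{-1}\sum|x_i|\le1$. The variables $x_i(\bar U_i-E\bar U_i)$ are bounded by $2MV\sqrt N$ and have total variance at most $nV^2$. By Bernstein's inequality, their average exceeds $V\sqrt{2s/n}+\frac43MV\sqrt N\,s/n$ in absolute value with probability at most $2e^{-s}$. Take $s=t\log N$. □

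The next lemma supplies the least favorable distributions. For Model E we restrict attention to $\sigma=1$, so in that case we set $r=1$, $I=\{0\}$ and $c_0=1/2$.

**Lemma A.5.** *Fix $\epsilon>0$. For large $N$ there are probability measures $\pi_\pm$ on $[a,b]\times[1,r^{-1/2}]$ with the following properties. Their means of $\mu$ differ by at least $\Delta_N(-\epsilon)$. If $P_\pm$ is the law of $Y$ when $(\mu,\sigma)\sim\pi_\pm$, then*

$$\int(dP_+/dP_-)^2\,dP_-\le1+1/(8N). \tag{A.3}$$

*Proof.* Let $\Omega=\Omega_{c_0}$ and $\chi=\chi_{c_0}$, using the slit map in Model U and the disc map in Model E. Put $q=1/|\chi(-1)|$. By Lemma A.1, $q=R^{1-\theta}$ with $R=R_{c_0}$ in Model U, and $q=3$ in Model E. Consider the skew-normal kernel [20] with a complex parameter,

$$G_\zeta(y)=e^{-(1-\zeta^2)y^2/2}\Phi(\zeta y)=\phi(y)\Psi_0(\zeta y),$$

and define

$$F_m(y)=\frac y{2\pi i}\oint G_\zeta(y)\chi(\zeta)^{-m}d\zeta . \tag{A.4}$$

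The contour is any curve in $\Omega\setminus I$ that winds once around $I$. The function $F_m$ is real. Fix $0<\delta<\log q$. The level curve $\mathcal C_\delta=\{|\chi|=e^{-\delta}\}$ is compact in $\Omega$ and encloses both $I$ and $-1$.

*Step 1: $F_m$ is small where observations are detected.* We have $|\Psi_0(z)|\le\sqrt{\pi/2}$ for $\operatorname{Re}z\le0$, and $\Psi_0(z)+\Psi_0(-z)=\sqrt{2\pi}e^{z^2/2}$. By compactness there is $c'\in[0,c_0)$ such that $\operatorname{Re}\zeta^2\le c'$ whenever $\zeta\in\mathcal C_\delta$ and $\operatorname{Re}\zeta\ge0$. Hence $|G_\zeta(y)|\le Ce^{-(1-c')y^2/2}$ for $\zeta\in\mathcal C_\delta$ and $y\ge0$. By continuity the same bound holds for $-B\le y\le0$. Since $1-c'>r/2$, there is $r'>r$ such that

$$|F_m(y)|\le Ce^{\delta m}e^{-r'y^2/4},\qquad y\ge-B. \tag{A.5}$$

*Step 2: $F_m$ has a large integral.* Choose the contour in (A.4) inside the unit disc. There $|G_\zeta(y)|\le Ce^{-(1-|\zeta|^2)y^2/2}$ for all real $y$, and integration by parts gives $\int yG_\zeta(y)\,dy=\zeta/(1-\zeta^2)$. Moving the contour out to $\mathcal C_\delta$ crosses only the pole at $-1$. Therefore

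$$\int F_m=\frac1{2\pi i}\oint\frac{\zeta\,\chi(\zeta)^{-m}}{1-\zeta^2}\,d\zeta=\tfrac12\chi(-1)^{-m}+O(e^{\delta m}),$$

and $|\int F_m|\ge q^m/3$ for large $m$.

*Step 3: smoothing turns $F_m$ into a signed normal mixture.* We find a probability density $\psi$ supported on $[a,b]$ with $\|\psi'\|_1\le Cm$, and a signed measure $\nu$ on $[a,b]\times[1,r^{-1/2}]$, such that

$$h:=F_m*\psi'=\int\phi_\sigma(\cdot-\mu)\,d\nu(\mu,\sigma),\qquad \|\nu\|\le T_m. \tag{A.6}$$

Here $T_m=CR^m$ in Model U and $T_m=(Cm)^{m/2}$ in Model E.

In Model U, collapse the contour onto $I$. This gives $F_m(y)=\int_IyG_\zeta(y)j(\zeta)\,d\zeta$, with $j$ real and $|j|\le R^m/\pi$. For $\zeta\in I$,

$$yG_\zeta(y)=\frac y2e^{-(1-\zeta^2)y^2/2}+\frac{y^2}{\sqrt{2\pi}}\int_0^\zeta e^{-(1-\zeta^2+s^2)y^2/2}\,ds .$$

All precisions in this formula lie in $[r,1]$. The functions $y\phi_\sigma(y)$ and $y^2\phi_\sigma(y)$ are linear combinations of $\phi_\sigma,\phi_\sigma',\phi_\sigma''$ with bounded coefficients. So $F_m=\sum_{l=0}^2\int\phi_\sigma^{(l)}d\nu_l(\sigma)$ with $\|\nu_l\|\le CR^m$. Take a fixed smooth $\psi$ and $d\nu=\sum_l\psi^{(l+1)}(\mu)\,d\mu\,d\nu_l(\sigma)$.

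In Model E, $\chi^{-m}$ has a pole of order $m$ at zero, so

$$F_m(y)=\phi(y)\sum_{j<m}\xi_j\frac{\Psi_j(0)}{j!}\,y^{j+1},\qquad \xi_j=\frac1{2\pi i}\oint_{|\zeta|=1/2}\zeta^j\chi(\zeta)^{-m}d\zeta .$$

We have $|\xi_j|\le C^m$. Both $\Psi_j(0)$ and $\|y^{j+1}\|_{L^2(\phi)}$ are at most $C^{j+1}\sqrt{j!}$. Thus $F_m/\phi$ is a polynomial of degree at most $m$ with $L^2(\phi)$ norm at most $C^m$. Its Hermite expansion gives $F_m=\sum_{l\le m}\kappa_l\phi^{(l)}$ with $|\kappa_l|\le C^m/\sqrt{l!}$.

Let $\psi$ be the convolution of $m+2$ copies of the uniform density on $[a/(m+2),\,b/(m+2)]$. Then $\|\psi^{(l)}\|_1\le\{2(m+2)/(b-a)\}^l$ for $l\le m+1$. Let $\nu$ have density $\sum_l\kappa_l\psi^{(l+1)}$ in $\mu$, with $\sigma=1$. Since $m^l/\sqrt{l!}\le m^{l/2}e^{m/2}$, we obtain $\|\nu\|\le(Cm)^{m/2}$.

*Step 4: the two distributions.* Because $\int\psi'=0$ and $\int\mu\psi'(\mu)\,d\mu=-1$, (A.6) gives

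$$\int d\nu=\int h=0,\qquad \int\mu\,d\nu=\int y\,h(y)\,dy=-\int F_m .$$

By (A.5), there is $r''>r$ such that $|h(y)|\le Cme^{\delta m}e^{-r''y^2/4}$ for $y\ge0$.

Let $m$ be the largest integer with $T_m\le\sqrt N$, and put $T=C_1me^{\delta m}\sqrt N$ with $C_1\ge1$. Write $\nu_\pm$ for the positive and negative parts of $\nu$. Define $\pi_\pm$ as $\nu_\pm/T$ plus a point mass at $(a,r^{-1/2})$ of weight $1-\|\nu\|/(2T)$, which is at least $1/2$.

The difference $P_+-P_-$ has density $h/T$ on $(0,\infty)$ and mass $-\int_0^\infty h/T$ at zero. Also, $P_-$ is at least one half of the censored $N(a,1/r)$ law. Hence

$$\int\Big(\frac{dP_+}{dP_-}\Big)^2dP_--1\le\frac C{T^2}\Big\{\int_0^\infty h(y)^2e^{r(y-a)^2/2}dy+\Big(\int_0^\infty h\Big)^2\Big\}\le\frac C{C_1^2N}.$$

This proves (A.3) for large $C_1$.

The means of $\mu$ differ by at least $q^m/(3T)=N^{-1/2}q^me^{-\delta m}/(3C_1m)$. In Model U, $R^m\asymp\sqrt N$, so $q^m\asymp N^{(1-\theta)/2}$ and $m=O(\log N)$. In Model E, $q=3$ and $m/\Lambda\to1$. In either case the difference exceeds $\Delta_N(-\epsilon)$ when $\delta$ is small and $N$ is large. □

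### A.4 Statistical properties of the recoded responses

**Theorem A.1** (*Unequal variances*). *Fix $\epsilon>0$ and suppose that (A1)–(A3) hold in Model U.*

*(a) The recoding (7), which does not depend on $x$, satisfies*

$$P\Big\{\Big|n^{-1}\sum x_i\widetilde Y_i-\eta(x)\Big|>N^{-\theta/2+\epsilon}\Big\}\le e^{-t}$$

*for all parameter values.*

*(b) For every $x$ satisfying (A2) and every possibly randomized estimator $\widehat\eta$ based on $(x,\mathbf Y)$, there are parameter values for which*

$$P\{|\widehat\eta-\eta(x)|>N^{-\theta/2-\epsilon}\}>e^{-t}.$$

**Theorem A.2** (*Common variance*). *Fix $\epsilon>0$ and suppose that (A1)–(A3) hold in Model E. Statement (a) above holds for the recoding (8), with bound $N^{-1/2}3^{(1+\epsilon)\Lambda}$. Statement (b) holds with bound $N^{-1/2}3^{(1-\epsilon)\Lambda}$, even when the variance is known.*

*Proof of Theorem A.1(a).* We have $\sqrt N\le R^{m_1}\le R\sqrt N$. Apply Lemma A.3(a) with $l=1$ and $\delta<\min(\epsilon,\theta)$, followed by Lemma A.4. The error is at most $CN^{-(\theta-\delta)/2}\log N$, except with probability $2N^{-t}$. For large $N$ these two quantities are below $N^{-\theta/2+\epsilon}$ and $e^{-t}$, respectively. □

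*Proof of Theorem A.2(a).* Suppose first that $\underline\sigma<\overline\sigma$. Apply Lemmas A.3(a) and A.4 with $x=\mathbf 1$. Except with probability $2LN^{-t}$,

$$\max_{l\le L}\Big|\widehat W_l-n^{-1}\sum_iEY_i^{*l}\Big|\le(CL)^{L/2}N^{-\theta/4}\log N .$$

Let $D(v)$ be $\widehat D(v)$ with these exact moments in place of the $\widehat W_l$. The absolute values of the coefficients in $\widehat D(v)$ sum to $E(1+\sqrt vZ)^L\le(CL)^{L/2}$, where $Z\sim N(0,1)$. Moreover, $(CL)^L\le N^{\theta/8}$ for large $N$. On the event above, therefore, $|\widehat D(v)-D(v)|\le1$ at every grid point.

The polynomial defining $D(v)$ is the $L$th Hermite polynomial with variance $v$, whose generating function is $e^{sy-vs^2/2}$. For $v\le\sigma^2$ it follows that

$$D(v)=n^{-1}\sum_iE(\mu_i+\sqrt{\sigma^2-v}\,Z)^L .$$

Since $L$ is even, every nonzero term of the binomial expansion is positive, and $EZ^L\ge(L/2)!\ge(L/2e)^{L/2}$. Together with Minkowski's inequality this gives

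$$\{(\sigma^2-v)L/(2e)\}^{L/2}\le D(v)\le\{B+\sqrt{(\sigma^2-v)L}\}^L .$$

By the upper bound, the largest grid point not exceeding $\sigma^2$ passes the test in Step 2 of Section 2.3. Hence $\widehat v\le\sigma^2$ and $D(\widehat v)\le(B+1)^L+2\le(B+2)^L$. The lower bound now gives

$$0\le\sigma^2-\widehat v\le2e(B+2)^2/L. \tag{A.7}$$

Fix a nonrandom grid point $v$ that satisfies (A.7) in place of $\widehat v$. Then $Y_i/\sqrt v$ is censored normal, with latent mean bounded by $B$. Its precision $v/\sigma^2$ lies in $[1-A/m_2,1]$ for a constant $A$, because $L\asymp m_2$. The choice of $m_2$ gives $(C/m_2)^{m_2/2}\le N^{-1/2}$ for large $N$.

By Lemmas A.3(b) and A.4, the error of the recoding that uses $v$ is at most $CN^{-1/2}(3+\delta)^{m_2}\log N$, except with probability $2N^{-t}$. For small $\delta$ and large $N$ this is below $N^{-1/2}3^{(1+\epsilon)\Lambda}$. A union bound over the grid covers the random point $\widehat v$. The total failure probability is at most $C\Lambda N^{-t}\le e^{-t}$.

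If $\underline\sigma=\overline\sigma$, the same argument applies with the single value $v=1$. □

*Proof of Theorems A.1(b) and A.2(b).* It suffices to treat small $\epsilon$. Take $\pi_\pm$ from Lemma A.5 with $\epsilon/2$ in place of $\epsilon$, and let $d$ be the absolute difference of their means of $\mu$. Then $Nd^2\to\infty$, and $d/(8M)\ge\Delta_N(-\epsilon)$ for large $N$.

By (A2), $\sum|x_i|\ge n/M$. Changing the sign of $x$ if necessary, we may assume that $\sum\max(x_i,0)\ge n/(2M)$. Under $\mathbb P_0$, draw all $(\mu_i,\sigma_i)$ independently from $\pi_-$. Under $\mathbb P_1$, use $\pi_+$ instead for those $i$ with $x_i>0$. By (A.3) and the Cauchy–Schwarz inequality, every event $\mathcal A$ determined by the data and independent randomization satisfies

$$\mathbb P_1(\mathcal A)^2\le\{1+1/(8N)\}^n\,\mathbb P_0(\mathcal A)\le e^{t/8}\,\mathbb P_0(\mathcal A). \tag{A.8}$$

The expectations of $\eta(x)$ under the two laws differ by at least $d/(2M)$. By Hoeffding's inequality, under either law and for large $N$,

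$$\mathbb P\{|\eta(x)-E\eta(x)|\ge d/(8M)\}\le2\exp(-tNd^2/C)\le e^{-2t}. \tag{A.9}$$

Suppose that $\widehat\eta$ has error at most $d/(8M)$ with probability at least $1-e^{-t}$, for all parameter values. Let $\mathcal A$ be the event that $\widehat\eta$ is closer to the expectation under $\mathbb P_1$ than to that under $\mathbb P_0$. Then $\mathbb P_0(\mathcal A)\le1.05e^{-t}$ and $\mathbb P_1(\mathcal A)\ge1-1.05e^{-t}>0.9$. This contradicts (A.8), because $t\ge3$. □

### A.5 Selection consistency and the limit of marginal screening

In the setting of Section 3, let $t=2\log p_n$ and $\Delta=\Delta_N(\epsilon)$. Put $S=\{j\ge2:\beta_{0j}\ne0\}$, and let $S^c$ contain the remaining indices $j\ge2$. Write $\Sigma=n^{-1}\mathbb X^{\mathrm T}\mathbb X$ and $\eta_j=\eta(\mathbf X_{\cdot j})$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Consider the following conditions.

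**(B1)** $\|\Sigma_{SS}^{-1}\|_\infty\le A_1$ and $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty\le A_2$.

**(B2)** (Partial orthogonality) $\max_{j\in S^c}|\eta_j|\le\Delta$.

**(B3)** $\min_{j\in S}\min(|\beta_{0j}|,|\eta_j|)\ge(4+2A_1+4A_2)\Delta$.

If the relevant and irrelevant columns are exactly orthogonal, then (B2) holds and one may take $A_2=0$.

**Theorem A.3.** *Fix $\epsilon>0$. Suppose that (A1) holds in Model U or Model E, that $p_n\to\infty$, and that $\log p_n=o(n)$.*

*(a) Suppose that every column satisfies (A2) and that (B1)–(B3) hold. Take $\lambda_n=(3+4A_2)\Delta^2$. For large $n$, with probability at least $1-1/p_n$, the estimator (9) is unique, has $\operatorname{sgn}\widehat\beta_j=\operatorname{sgn}\beta_{0j}$ for all $j\ge2$, and satisfies $\max_{j\ge2}|\widehat\beta_j-\beta_{0j}|\le2A_1\Delta$.*

*(b) Let $x$ be centered and satisfy (A2). Suppose that a test based on $(x,\mathbf Y)$ rejects with probability at most $1/p_n$ whenever $\eta(x)=0$. Then its power tends to zero along some sequence of parameter values with $|\eta(x)|\ge\Delta_N(-\epsilon)$.*

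*Proof.* (a) We use the primal–dual witness argument [21]. The intercept separates from the slopes because the other columns are centered. Let $\mathbf e=n^{-1}\mathbb X^{\mathrm T}(\widetilde{\mathbf Y}-\boldsymbol\mu)$. By Theorems A.1(a) and A.2(a), $\|\mathbf e\|_\infty\le\Delta$ with probability at least $1-p_ne^{-t}=1-1/p_n$.

On this event, $\widetilde\beta_j=\eta_j+e_j$ and (B2)–(B3) give

$$\lambda_n/|\widetilde\beta_j|\le\Delta\quad(j\in S),\qquad \lambda_n/|\widetilde\beta_j|>(1+2A_2)\Delta\quad(j\in S^c).$$

For $j\in S$ put $u_j=e_j-\lambda_n\operatorname{sgn}(\beta_{0j})/|\widetilde\beta_j|$, so that $\|\mathbf u\|_\infty\le2\Delta$. Define $\widehat{\boldsymbol\beta}_S=\boldsymbol\beta_{0S}+\Sigma_{SS}^{-1}\mathbf u$ and $\widehat{\boldsymbol\beta}_{S^c}=\mathbf 0$.

The error of this vector is at most $2A_1\Delta$ in each coordinate. By (B3) it has the correct signs, and so it satisfies the optimality equations on $S$. For $j\in S^c$, the inner product of $\mathbf X_{\cdot j}/n$ with the residual is $e_j-\Sigma_{jS}\Sigma_{SS}^{-1}\mathbf u$. Its absolute value is at most $(1+2A_2)\Delta$, which is strictly below $\lambda_n/|\widetilde\beta_j|$. Strict feasibility and the invertibility of $\Sigma_{SS}$ show that this vector is the unique minimizer.

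(b) Construct $\mathbb P_0$ and $\mathbb P_1$ as in Section A.4, replacing $[a,b]$ by a concentric subinterval of fixed length $\ell\le\min\{1,(b-a)/(1+2M)\}$. Write $\eta=\eta(x)$. Since $x$ is centered, $|\eta|\le\ell$. Thus $\boldsymbol\mu'=\boldsymbol\mu-\eta x$ belongs to $[a,b]^n$, and its marginal coefficient is exactly zero.

Let $\mathcal A$ be the rejection event. Apply the Cauchy–Schwarz inequality to the likelihood ratio of the latent normal vectors, using $\sigma_i\ge1$. This gives

$$P_{\boldsymbol\mu}(\mathcal A)\le P_{\boldsymbol\mu'}(\mathcal A)^{1/2}e^{n\eta^2/2}\le p_n^{-1/2}e^{n\eta^2/2}.$$

Under $\mathbb P_0$, Hoeffding's lemma shows that $\sqrt n\,\eta$ is centered and sub-Gaussian with variance proxy $\ell^2/4$. Hence $Ee^{n\eta^2/2}\le(1-\ell^2/4)^{-1/2}\le2$, and $\mathbb P_0(\mathcal A)\le2p_n^{-1/2}$. Since $e^{t/8}=p_n^{1/4}$, (A.8) yields $\mathbb P_1(\mathcal A)^2\le2p_n^{-1/4}\to0$.

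By (A.9), $|\eta|\ge d/(4M)\ge\Delta_N(-\epsilon)$ with $\mathbb P_1$-probability tending to one. Some parameter value in this event therefore has power at most $\mathbb P_1(\mathcal A)/\{1-o(1)\}$, which tends to zero. □
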